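\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\begin{frontmatter}

\title{Near-minimax estimation of axial symmetry in polynomial time under Poincar\'e and margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of all axes of symmetry of a distribution in $\RR^d$ when $d$ is large. We assume a Poincar\'e inequality, and that the cumulants of order at most $m$ detect false axes with a fixed margin, where $m\geq4$ is even. No eigenvalue gap is required, and the axes need not be unique or isolated. For small fixed margin and large $d$, we prove a minimax lower bound of order $\min\{1,r_n\}$ on the Hausdorff error, where $r_n=\sqrt{d/n}+d^{m/2}/n$. For each fixed $\delta>0$, we construct a polynomial-time estimator which, given $m$ and the margin, attains the rate $r_n$ once $n\geq d^{m/2+\delta}$, both up to logarithmic factors. It also recovers the number and the dimensions of the great spheres that make up the set of axes.
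\end{abstract}

\begin{keyword}
axial symmetry \sep cumulants \sep minimax rate \sep sum of squares \sep symmetry estimation
\MSC[2020] 62H12 \sep 62G05 \sep 62C20
\end{keyword}

\end{frontmatter}

\section{Introduction}

Axial symmetry is one of the basic notions of multivariate symmetry \cite{Serfling}. When the coordinates of the data have no preferred orientation, the axes have to be estimated. In high dimension this includes familiar problems. For instance, if a centered vector has independent symmetric coordinates in an unknown orthonormal basis, then each basis vector is an axis.

Cholaquidis, Fraiman, Hern\'andez-Banadik and Nagy \cite{CFHN} estimate the set of all axes by a level set of a criterion built from random projections. They prove Hausdorff consistency for the zero set of the criterion, and identify this set with the true axes in the plane. They give no rate, and note that their implementation is not proved to recover the number of axes. They also leave aside the non-convex optimization needed when $d>2$. This raises two questions: how many observations are needed to find the axes in $\RR^d$, and can they be found from that many observations without searching the whole sphere?

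If the covariance matrix has distinct eigenvalues, its eigenvectors are the only candidates. This reduction is used for estimation in \cite{Hagemeyer} and for testing in \cite{CCFH}, but it gives no information for isotropic distributions. In dimension three, one can search over transformations \cite{Korman} or solve algebraic equations for a tensor \cite{Olive}. Mesters and Zwiernik \cite{MZ} identify a full basis of sign symmetries from a cumulant tensor under a genericity condition. Statistical and computational rates for independent components are given in \cite{AY}.

We answer both questions, up to a factor $d^\delta$ in the sample size, for distributions that satisfy a Poincar\'e inequality and a margin condition. The margin condition says that the cumulants of order at most $m$ change at least linearly when we reflect about a direction that moves away from the true axes. Every distribution with a Poincar\'e inequality satisfies it for some even $m\geq4$ and some positive margin. For fixed $m$ and a fixed small margin, the problem is governed by
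\begin{equation}\label{eq:rate}
r_n=\sqrt{\frac dn}+\frac{d^{m/2}}{n}.
\end{equation}
For large $d$, no estimator has worst-case error of smaller order than $\min\{1,r_n\}$ (Theorem~\ref{thm:lower}). Conversely, for each fixed $\delta>0$, a polynomial-time estimator that knows $m$ and the margin attains $r_n$ when $n\geq d^{m/2+\delta}$, up to logarithmic factors (Theorem~\ref{thm:upper}). Thus polynomial running time does not change the exponent $m/2$ in the required sample size. The estimator treats isolated axes and continuous families of axes in the same way.

The estimator uses a sum-of-squares relaxation, as in work on tensor decomposition \cite{BKS,MSS}. We spread the relaxed solution over all true solutions, as in list-decodable regression \cite{KKK}, and separate them by Jennrich's random contraction \cite{Harshman}. The main difficulty is that the criterion is known only up to a small negative power of $d$. At this precision, constraints on pairwise angles do not exclude exponentially many false axes. Proposition~\ref{prop:count} overcomes this by showing that a polynomial identity between axes survives in the trace norm, with only logarithmic loss. It is a robust version of the rank argument for sets with few angles \cite{DGS}; the use of factorization norms to bound approximate rank comes from communication complexity \cite{LS}.

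Section~\ref{sec:setup} defines the model. Section~\ref{sec:theory} describes the set of axes and proves the lower bound. Section~\ref{sec:estimator} constructs and analyzes the estimator.

\section{Setup and motivation}\label{sec:setup}

Let $X$ have distribution $P$ on $\RR^d$, $d\geq2$. For $u\in\Sd$, put $R_u=2uu^\top-\I$. As in \cite{CFHN}, the set of axes is
\[
\U=\{u\in\Sd:X-\E X\eqd R_u(X-\E X)\}.
\]
This set is closed. The mean is unknown. We write $d_E(v,A)$ for the Euclidean distance from $v$ to $A$, with $d_E(v,\emptyset)=1$, and $d_H$ for the Hausdorff distance. The empty set is at Hausdorff distance zero from itself and at infinite distance from other sets.

Fix an even integer $m\geq4$. Let $T_j$ be the $j$th cumulant tensor of $X$, and put $T=(T_2,\dots,T_m)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, a tensor or a tuple of tensors. An orthogonal matrix acts by $A\cdot T=(A^{\otimes j}T_j)_j$. Define
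\[
F(v)=R_v\cdot T-T,\qquad f(v)=\|F(v)\|^2,\qquad v\in\Sd .
\]
Both functions vanish on $\U$.

\begin{definition}
For $0<\sigma\leq1$, the class $\mathcal P_d(m,\sigma)$ consists of the distributions that satisfy the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\operatorname{Var}\varphi(X)\leq\E\|\nabla\varphi(X)\|^2\quad\text{for all smooth }\varphi,
\end{equation}
and the margin condition
\begin{equation}\label{eq:margin}
\|F(v)\|\geq\sigma\,d_E(v,\U)\quad\text{for all }v\in\Sd .
\end{equation}
\end{definition}

The constant one in \eqref{eq:poincare} is a choice of scale. The inequality passes to product measures and implies exponential tails \cite{Ledoux}, so it is stronger than the Carleman condition used in \cite{CFHN}.

We also need infinitesimal rotations. Give the skew-symmetric matrices the inner product $\ip\xi\zeta=\frac12\trace(\xi^\top\zeta)$, and put $u\wedge v=vu^\top-uv^\top$. Then $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\ip uv^2$. A skew-symmetric $\xi$ acts on tensors by $\xi\cdot T=\frac{d}{d\tau}(e^{\tau\xi}\cdot T)|_{\tau=0}$, that is, by the sum of its actions on the individual indices. Define the positive semidefinite operator $Q$ by
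\[
\ip\xi{Q\zeta}=\ip{\xi\cdot T}{\zeta\cdot T}.
\]

For a symmetric tensor $B$ of order $j$, let $B^{(i)}$ be its flattening to a $d^i\times d^{j-i}$ matrix, and let $B(v^i)$ be its contraction with $i$ copies of $v$. Expanding the definitions gives
\begin{align}
f(v)&=\sum_{j=2}^m\sum_{i=0}^jc_{ji}\ip{T_j(v^i)}{T_j(v^i)},\label{eq:f}\\
\ip{\xi\cdot T_j}{\zeta\cdot T_j}&=j\trace\bigl(\xi^\top\zeta\,T_j^{(1)}T_j^{(1)\top}\bigr)\notag\\
&\quad+j(j-1)\sum_{a,b,c,e,\gamma}\xi_{ab}\zeta_{ce}(T_j)_{bc\gamma}(T_j)_{ae\gamma},\label{eq:Q}
\end{align}
where the $c_{ji}$ are numerical constants and $\gamma$ is a multi-index of length $j-2$.

\section{Theoretical results}\label{sec:theory}

In this section, $c$ and $C$ are positive constants that depend only on $m$.

\subsection{On cumulants under a Poincar\'e inequality}

Fix $2\leq j\leq m$, let $\omega$ be a primitive $j$th root of unity, and let $X_1,\dots,X_j$ be independent copies of $X$. Following \cite{Good}, put $Y=\sum_{l=1}^j\omega^lX_l$. The cumulant of order $i$ of $Y$ is that of $X$ multiplied by $\sum_l\omega^{li}$. Hence
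\begin{equation}\label{eq:good}
\E Y^{\otimes i}=0\quad(1\leq i<j),\qquad\E Y^{\otimes j}=jT_j .
\end{equation}
The induction in the next lemma is similar to one used in \cite{LL}.

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:poincare}. For $1\leq i\leq j$, $p\geq2$, and every linear map $\mathcal A$ from tensors of order $i$ to a Euclidean space,
\begin{equation}\label{eq:moments}
\bigl(\E\|\mathcal A(Y^{\otimes i}-\E Y^{\otimes i})\|^p\bigr)^{1/p}\leq(Cp)^i\|\mathcal A\|_{\mathrm{HS}},
\end{equation}
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Moreover, $\|T_j^{(i)}\|_\op\leq C$ for $1\leq i<j$, and $\|Q\|_\op\leq C$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality for $(X_1,\dots,X_j)$ implies $\|\varphi-\E\varphi\|_{L^p}\leq Cp\|\nabla\varphi\|_{L^p}$; see \cite{Milman}. By Minkowski's inequality, it suffices to prove \eqref{eq:moments} for a scalar $\varphi=\ip A{Y^{\otimes i}}$, and we may take $A$ symmetric. Then $\|\nabla\varphi\|\leq C\|A(Y^{i-1})\|$. The vector $A(Y^{i-1})$ is constant if $i=1$, and is centered by \eqref{eq:good} otherwise. Induction on $i$ proves \eqref{eq:moments}.

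For tensors $A,B$ of orders $i$ and $j-i$, we have $j\ip{T_j}{A\otimes B}=\E\ip A{Y^{\otimes i}}\ip B{Y^{\otimes(j-i)}}$. By Cauchy--Schwarz and \eqref{eq:moments}, this is at most $C\|A\|\|B\|$. Finally, $\|\xi\cdot T_j\|\leq j\|\xi T_j^{(1)}\|\leq C\|\xi\|$.
\end{proof}

If $u,y$ are orthonormal and $v=u\cos\theta+y\sin\theta$, then
\begin{equation}\label{eq:rotation}
R_uR_v=\exp(-2\theta\,u\wedge y).
\end{equation}
Consequently $\|F(v)-F(u)\|\leq2|\theta|\,\|(u\wedge y)\cdot T\|$, and $F$ is $C$-Lipschitz under \eqref{eq:poincare}.

\subsection{On the set of axes}

Let $K$ be the polynomial with $K(1)=1$ whose roots, all simple, are the numbers $\cos(\pi l/j)$, $1\leq l<j\leq m$. It is odd, and its degree $\kappa$ is at most $m^2$. The next identity turns the trigonometric argument behind \cite[Proposition~1]{CFHN} into an algebraic statement.

\begin{lemma}\label{lem:identity}
There is a real polynomial $b$ in two variables, depending only on $m$, such that for all $u,v\in\Sd$, with $t=\ip uv$ and $\xi=u\wedge v$,
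\begin{equation}\label{eq:identity}
K(t)\,\xi\cdot T=b(t,\xi)\bigl[R_u\cdot(F(v)-F(u))\bigr].
\end{equation}
Powers of $\xi$ in $b(t,\xi)$ denote its iterated action on tensors.
\end{lemma}

\begin{proof}
The expression in brackets is $R_uR_v\cdot T-T$. Write $v=u\cos\theta+y\sin\theta$; by continuity we may assume $\sin\theta\neq0$. On complex tensors of order at most $m$, the action of $u\wedge y$ is diagonalizable with eigenvalues $\mathrm il$, $|l|\leq m$. On the corresponding eigenspace, $\xi$ acts as $z_l=\mathrm il\sin\theta$ and $R_uR_v$ acts as $e^{-2\mathrm il\theta}$. Thus it suffices to have
\[
b(\cos\theta,z_l)=\beta_l(\theta):=-K(\cos\theta)\frac{l\,e^{\mathrm il\theta}\sin\theta}{2\sin l\theta},\qquad1\leq|l|\leq m .
\]
By the choice of $K$, each $\beta_l$ is a trigonometric polynomial. Let $b_\theta(z)$ be the polynomial of degree less than $2m$ that interpolates these values. Its coefficients are trigonometric polynomials divided by powers of $\sin\theta$.

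For small $\theta$, we have $\beta_l(\theta)=\phi_\theta(z_l)$, where
\[
\phi_\theta(z)=\frac{K(\cos\theta)\,z}{\exp(-2z\theta/\sin\theta)-1}
\]
is holomorphic and uniformly bounded on $|z|\leq1$. Hermite's integral formula for the interpolant shows that the coefficients of $b_\theta$ are bounded near $\theta=0$. They are also bounded near $\pi$, since $b_{\theta+\pi}(z)=b_\theta(-z)$. They are therefore trigonometric polynomials. The interpolation data are unchanged by $(\theta,l)\mapsto(-\theta,-l)$ and are conjugated by $l\mapsto-l$. Hence the coefficients are even and real, so they are real polynomials in $\cos\theta$.
\end{proof}

The first assertion of the next proposition belongs to the classical theory of groups generated by reflections; see \cite{EP}. We prove it together with the bounds that we need.

\begin{proposition}\label{prop:structure}
The zero set of $F$ is a union of at most $d^\kappa$ spheres $V\cap\Sd$, where the subspaces $V$, called components, make angles of at least $\pi/m$ with one another. The operator $Q$ vanishes on $V\wedge V$ and preserves $V\wedge V^\perp$. If $P\in\mathcal P_d(m,\sigma)$, the zero set is $\U$, and $Q\geq\sigma^2/4$ on $V\wedge V^\perp$.
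\end{proposition}

Here $V\wedge W$ is the span of the $v\wedge w$ with $v\in V$ and $w\in W$. An isolated axis is a component of dimension one.

\begin{proof}
For a zero $u$ of $F$, let $V_u=\{y:(u\wedge y)\cdot T=0\}$. By \eqref{eq:rotation}, every unit vector of $V_u$ is a zero of $F$. The identity
\[
[u\wedge y,u\wedge y']=y\wedge y'-\ip uy\,u\wedge y'+\ip u{y'}\,u\wedge y
\]
shows that $(y\wedge y')\cdot T=0$ for $y,y'\in V_u$. Thus $Q$ vanishes on $V_u\wedge V_u$, and $V_u\subseteq V_y$ for every unit $y\in V_u$. By symmetry, $V_u=V_y$.

If $u,u'$ are zeros with $V_u\neq V_{u'}$, then $(u\wedge u')\cdot T\neq0$, and \eqref{eq:identity} gives $K(\ip u{u'})=0$. This proves the bound on the angles. Choose one unit vector $u_i$ in each component. The matrix $(K(\ip{u_i}{u_l}))_{i,l}$ is the identity. Its rank is at most $d^\kappa$, because an odd polynomial of degree $\kappa$ agrees on the sphere with a homogeneous one.

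Let $u_1,\dots,u_p$ now be an orthonormal basis of a component $V$. The operator $Q$ commutes with conjugation by each $R_{u_i}$, and the spaces $u_i\wedge V^\perp$ are distinct joint eigenspaces of these conjugations. Hence $Q$ preserves each of them. Finally, \eqref{eq:margin} implies that the zero set is $\U$. Apply \eqref{eq:margin} at $u_i\cos\theta+y\sin\theta$, for a unit $y\in V^\perp$, and let $\theta\to0$. This gives $2\|(u_i\wedge y)\cdot T\|\geq\sigma$.
\end{proof}

\begin{remark}\label{rem:class}
Every $P$ satisfying \eqref{eq:poincare} lies in some $\mathcal P_d(m,\sigma)$. Indeed, $P$ is determined by its moments, so Hilbert's basis theorem gives an even $m\geq4$ for which $\U$ is the zero set of $F$. For $v$ near $\U$, let $u$ be the closest axis. Then \eqref{eq:identity} gives $\|F(v)\|\geq c\|(u\wedge v)\cdot T\|$. By compactness, the right side is at least a fixed positive multiple of $d_E(v,V_u)$. Away from $\U$, the function $\|F\|$ is bounded below.

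The margin need not deteriorate with $d$. For the uniform distribution on $[-1,1]^d$ and $m=4$, we have $f(v)=c\sum_i(1-\sum_l(R_v)_{il}^4)$. Thus $R_v$ is within $C\|F(v)\|$, in Euclidean norm, of a matrix whose rows are signed coordinate vectors. If $\|F(v)\|$ is small, this matrix is a symmetric signed permutation with the same eigenvalues as $R_v$, so it equals $R_u$ for an axis $u$. Hence \eqref{eq:margin} holds with an absolute constant $\sigma$. This distribution has scalar covariance and $d^2$ axes, up to sign.
\end{remark}

\subsection{A minimax lower bound}

\begin{theorem}\label{thm:lower}
For every even $m\geq4$ there are $\sigma_0,c>0$ and $d_0$ with the following property. If $d\geq d_0$, $\sigma\leq\sigma_0$ and $n\geq1$, then every estimator $\widehat\U$ based on $n$ independent observations satisfies
\[
\sup_{P\in\mathcal P_d(m,\sigma)}\pr\bigl(d_H(\widehat\U,\U)\geq c\min\{1,r_n\}\bigr)\geq\frac12 .
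\]
This remains true if $P$ is known to have exactly one axis, up to sign.
\end{theorem}

\begin{proof}
Put $p=\lfloor d/m\rfloor$, $p'=d-(m-1)p$ and $N=p^{m-1}$. Let $Z_1,\dots,Z_{m-1}$ be independent and uniform on the sphere of radius $\sqrt p$ in $\RR^p$. The vector $\psi=N^{-1/2}Z_1\otimes\dots\otimes Z_{m-1}$ has norm one and covariance $\I/N$. For a unit $u\in\RR^{p'}$ and a $p'\times N$ matrix $B$, put $B_u=(\I-uu^\top)B$ and
\[
Z_m=B_u\psi+(\I+uu^\top)^{1/2}g_0,\qquad X=(Z_l+\sqrt l\,g_l)_{l=1}^m\in\RR^d,
\]
where the $g_l$ are independent standard Gaussian vectors. Since $m-1$ is odd, $X\eqd-X$. The coordinate along $u$ in the last block is symmetric and independent of the orthogonal coordinates. Hence $u$ is an axis.

Draw $B$ with independent standard Gaussian entries, and regard $B$ and $B_u$ as tensors of order $m$. By standard net and singular value bounds for Gaussian arrays \cite{Vershynin}, the following hold with probability at least $3/4$ when $d\geq d_0$. First, $B$ has norm at most $C\sqrt p$ as a multilinear form. Second, the contraction of $B_u$ with any unit vector $v$ of block $l$ has norm at least $\sqrt N/2$ if $l<m$, and at least $\sqrt N\|v-\ip uvu\|/2$ if $l=m$. Fix such a $B$.

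By the first property, $X$ is a $C$-Lipschitz image of a product of spheres and Gaussian spaces with Poincar\'e constant at most two. A fixed multiple of $X$ therefore satisfies \eqref{eq:poincare}. This rescaling changes $\|F\|$ only by bounded factors, so we verify the margin for $X$ itself.

The covariance $T_2$ is block diagonal. Block $l<m$ equals $(1+l)\I$, and the last block is at least $(1+m)\I$. Since $\|F(v)\|\geq\|T_2v-\ip v{T_2v}v\|$, every $v\in\Sd$ is within $C\|F(v)\|$ of a unit vector $v'$ supported on one block. The part of $T_m$ with one index in each block is $B_u/\sqrt N$, because all proper subproducts of the corresponding coordinates have mean zero. On this part, $R_{v'}$ acts by $\I-2v'v'^\top$ on a single index. The second property thus gives $\|F(v')\|\geq c\,d_E(v',\{\pm u\})$. As $F$ is $C$-Lipschitz, it follows that $d_E(v,\{\pm u\})\leq C\|F(v)\|$. Hence $\U=\{\pm u\}$, and the rescaled law lies in $\mathcal P_d(m,\sigma_0)$.

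Let $\mathbb Q_u$ be the joint law of $n$ copies of $(Z_1,\dots,Z_m)$, averaged over the Gaussian matrix $B$, which is common to all copies. Condition on the first $m-1$ blocks, and let $\mathcal G$ be the Gram matrix of the $n$ copies of $\psi$. The last blocks are then jointly Gaussian with covariance
\[
(\I+\mathcal G)\otimes(\I-uu^\top)+2\I\otimes uu^\top .
\]
If $y_1,\dots,y_n$ are the eigenvalues of $\mathcal G$, the formula for the Kullback--Leibler divergence between Gaussian laws gives
\[
\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})=\frac{1-\ip u{u'}^2}{4}\,\E\sum_{i=1}^n\frac{(y_i-1)^2}{1+y_i}\leq\|u-u'\|^2\min\Bigl\{\frac{n^2}N,n\Bigr\}.
\]
Here we used $\E\|\mathcal G-\I\|^2=n(n-1)/N$ and $\trace\mathcal G=n$. The minimum is at most $Cd/r_n^2$.

Let $\theta=c_1\min\{1,r_n\}$. A volume argument gives $e^{cd}$ unit vectors of $\RR^{p'}$ with pairwise distances in $[\theta,8\theta]$. Their pairwise divergences are at most $Cc_1^2d$. For small $c_1$, Fano's inequality \cite{Tsybakov} shows that every rule for identifying $u$ among them has average error probability at least $3/4$. The same holds for rules based on the copies of $X$, which only add independent noise. Discarding the matrices $B$ that fail the two properties costs at most $1/4$. An estimate within Hausdorff distance less than $\theta/2$ identifies $u$, which proves the theorem.
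\end{proof}

\section{A sum-of-squares based estimator}\label{sec:estimator}

Running time is counted in the real-number model, with the usual primitives for linear algebra (including symmetric eigendecomposition), elementary functions and Gaussian sampling. Assume $n\geq8$ and put $L=\sigma^{-1}\log n$.

\begin{theorem}\label{thm:upper}
Let $m\geq4$ be even and let $\delta>0$. There are a constant $C_*=C_*(m,\delta)$ and a randomized algorithm with the following property. Suppose that $P\in\mathcal P_d(m,\sigma)$ and
\begin{equation}\label{eq:n}
n\geq L^{C_*}d^{m/2+\delta}.
\end{equation}
Given $\sigma$ and $n$ independent observations from $P$, the algorithm runs in time $n^{C_*}$ and returns a list of subspaces. With probability at least $1-1/n$, these are in bijection with the components of $\U$, corresponding subspaces have equal dimensions, and the union $\widehat\U$ of their unit spheres satisfies
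\[
d_H(\widehat\U,\U)\leq L^{C_*}r_n .
\]
In particular, on this event the list is empty if and only if $P$ has no axis.
\end{theorem}

From now on, $C$ and $c$ depend only on $m$ and $\delta$, and $a\lesssim b$ means $a\leq L^Cb$. None of these constants depends on $C_*$, which is chosen last. ``With high probability'' means with probability at least $1-n^{-C}$, for any $C$ fixed in advance.

\subsection{Estimating the criterion}

We split the sample into $O(\sigma^{-2}\log n)$ equal batches, and each batch into $N$ blocks of $m$ observations. By \eqref{eq:n}, $d^{m/2}\leq N\leq n\lesssim N$. Each batch gives unbiased estimates $\widehat T_j$, namely the averages over its blocks of $j^{-1}\operatorname{Re}Y^{\otimes j}$; see \eqref{eq:good}. Put $W=\widehat T_j-T_j$.

\begin{lemma}\label{lem:linear}
Let $B$ be a fixed tensor. Let $M(W)$ be the matrix with rows $(\alpha,\beta)$, columns $(\alpha',\beta')$ and entries $\sum_\gamma W_{\alpha\alpha'\gamma}B_{\beta\beta'\gamma}$. Here all symbols are multi-indices of length at most $m$, possibly empty, and $\alpha,\alpha'$ have lengths $a,a'$. With high probability,
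\[
\|M(W)\|_\op\lesssim\frac{d^{a'/2}\|B\|_\beta+d^{a/2}\|B\|_{\beta'}}{\sqrt N}+\frac{d^{(a+a')/2}\|B\|}N,
\]
where $\|B\|_\beta$ is the operator norm of the flattening of $B$ with row index $\beta$.
\end{lemma}

\begin{proof}
Write $M(W)=N^{-1}\sum_lZ_l$, with $Z_l$ independent, centered and identically distributed. We use the matrix Rosenthal inequality, which follows from \cite[Theorem~A.1]{CGT} by symmetrization and dilation. For $p\geq2$ at least the logarithm of the dimensions, it gives
\[
\Bigl(\E\Bigl\|\sum_lZ_l\Bigr\|_\op^p\Bigr)^{1/p}\leq C\sqrt{pN\nu}+Cp\bigl(N\,\E\|Z_1\|_\op^p\bigr)^{1/p},
\]
where $\nu=\max\{\|\E Z_1Z_1^\top\|_\op,\|\E Z_1^\top Z_1\|_\op\}$. Take $p=C\log n$.

For a unit vector $x$, the map $W\mapsto x^\top M(W)$ has squared Hilbert--Schmidt norm at most $d^{a'}\|B\|_\beta^2$. By \eqref{eq:moments} and symmetry, $\nu\leq C(d^{a'}\|B\|_\beta^2+d^a\|B\|_{\beta'}^2)$.

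If $a+a'\geq1$, then $\|M(Y^{\otimes j})\|_\op$ is at most $\|Y\|^{a+a'}$ times the norm of a contraction of $B$ with fewer than $j$ copies of $Y$. By \eqref{eq:good}, \eqref{eq:moments} and H\"older's inequality, $(\E\|Z_1\|_\op^p)^{1/p}\lesssim d^{(a+a')/2}\|B\|$. If $a=a'=0$, this bound follows directly from \eqref{eq:moments}. Markov's inequality completes the proof.
\end{proof}

Take estimates $\widehat T'$ and $\widehat T''$ from two batches, and substitute them for the two occurrences of $T$ in \eqref{eq:f} and \eqref{eq:Q}. This defines $\widehat f$ and an estimate of $Q$. Let $\widehat Q$ be the positive part of the symmetrization of the latter.

For polynomials on $\Sd$ or on $\Sd\times\Sd$, write $p\preceq q$ if $q-p$ agrees there with a sum of squares of polynomials of degree at most $C$. Write $p\precsim q$ if $p\preceq L^Cq$. We use the following elementary rules.
\begin{itemize}
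\item[(S1)] Nonnegative univariate polynomials, nonnegative binary forms and nonnegative quadratic forms are sums of squares. Sums of squares are stable under substitution of polynomials, addition and multiplication. In particular, inequalities between sums of squares can be multiplied.
\item[(S2)] If a tensor $Z$ is obtained by contracting some indices of $A$ with some indices of $B$, then $\|Z\|^2\preceq\|A\|^2\|B\|^2$. This is Lagrange's identity.
\end{itemize}

\begin{proposition}\label{prop:concentration}
There is a constant $C_0$ such that, with $\epsilon=L^{C_0}(d^{m/2}/n)^{1/4}$, with high probability
\begin{equation}\label{eq:event}
-\epsilon^2\preceq\widehat f-f\preceq\epsilon^2,\qquad\|\widehat Q-Q\|_\op\lesssim r_n .
\end{equation}
For each fixed $w\in\Sd$, with high probability $\|\nabla\widehat f(w)-\nabla f(w)\|\lesssim r_n$, where $\nabla$ is the spherical gradient.
\end{proposition}

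\begin{proof}
Lemma~\ref{lem:linear} with the scalar $B=1$ gives
\begin{equation}\label{eq:W}
\|W^{(i)}\|_\op\lesssim d^{\max\{i,j-i\}/2}N^{-1/2}+d^{j/2}N^{-1}.
\end{equation}
Together with Lemma~\ref{lem:moments}, this shows that both $B=T_j$ and $B=\widehat T''_j$ satisfy
\begin{equation}\label{eq:B}
\|B\|\lesssim\sqrt N\,r_n,\qquad\|B^{(i)}\|_\op\lesssim1+d^{(j-i)/2}N^{-1/2}\quad(1\leq i\leq j/2).
\end{equation}
For a bilinear expression $\mathcal B$, the error is $\mathcal B(W',\widehat T_j'')+\mathcal B(T_j,W'')$. We apply Lemma~\ref{lem:linear} to both terms, conditionally on $\widehat T_j''$ for the first. We identify each case by the lengths of $(\alpha,\alpha',\beta,\beta')$.

For $0\leq i\leq j/2$, the lengths $(i,0,0,i)$ and \eqref{eq:B} show that $T_j^{(i)}T_j^{(i)\top}$ is estimated with operator error $\lesssim r_n+\sqrt{d^i/n}$. The lengths $(1,1,1,1)$ give error $\lesssim r_n(1+d/\sqrt N)\lesssim r_n$ for the last term of \eqref{eq:Q}. This proves the bound for $\widehat Q$, since taking the positive part at most doubles the error.

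Put $\eta=\sqrt{d^{m/2}/n}$, so that $r_n\leq2\eta$. The error in a term of \eqref{eq:f} with $i\leq j/2$ is a quadratic form in $v^{\otimes i}$ of operator norm $\lesssim\eta$. For $i>j/2$, let $a=\lceil j/2\rceil$, so that $a\leq i$, $a<j$ and $a\leq m/2$. By (S2) and \eqref{eq:W},
\[
\|W(v^i)\|^2\preceq\|W^{(a)}\|_\op^2\lesssim\eta^2,\qquad\|B(v^i)\|^2\preceq\|B^{(a)}\|_\op^2\lesssim1 .
\]
Hence $\pm2\ip{W(v^i)}{B(v^i)}\preceq\eta^{-1}\|W(v^i)\|^2+\eta\|B(v^i)\|^2\precsim\eta$. This proves \eqref{eq:event}.

In each term of the gradient error, the free index belongs either to $W$ or to $B$. In the first case, use the lengths $(1,0,0,0)$ and the tensor $w^{\otimes(i-1)}\otimes B(w^i)$, of norm at most $\|B^{(1)}\|_\op$. In the second, use $(0,0,1,0)$ and $w^{\otimes i}\otimes B(w^{i-1})$, of norm at most $\|B\|$. By \eqref{eq:B}, both errors are $\lesssim r_n$.
\end{proof}

\subsection{The relaxation}

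We now work on the event \eqref{eq:event}. Fix an even integer $k\geq1+4c_0\kappa/\delta$, where $c_0\geq1$ is a sufficiently large absolute constant. By increasing $C_*$, we can ensure that $\epsilon\leq L^{-C}d^{-\delta/4}$ for any required $C$. In particular,
\begin{equation}\label{eq:small}
d^{c_0\kappa}\epsilon^k\leq\epsilon,\qquad n^{-1}+r_n\lesssim\epsilon,
\end{equation}
and any quantity that is $\lesssim$ a fixed positive power of $\epsilon$ may be assumed to be less than $L^{-C}$.

A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomial functions on $\Sd$ of degree at most $2D$, such that $\pE1=1$ and $\pE p^2\geq0$ whenever $\deg p\leq D$. We fix $D=D(m,\delta)$ larger than the degrees of all explicit polynomials and certificates below. Then $\pE$ respects $\preceq$. So does the product of two pseudo-expectations, because its moment matrix is a tensor product of positive semidefinite matrices. Write $\|p\|_*^2=\pE\|p\|^2$, with $\pE\otimes\pE$ in place of $\pE$ for a polynomial in two variables $v,v'$.

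Call $\pE$ \emph{feasible} if $\pE\widehat f^{\,k}\leq2\epsilon^{2k}$. Evaluation at any axis is feasible. If $\pE$ is feasible, then \eqref{eq:event} and (S1) give $\pE f^k\lesssim\epsilon^{2k}$. Since $y^i\leq1+y^k$ on $\RR$, it follows that
\begin{equation}\label{eq:feasible}
\pE f^i\lesssim\epsilon^{2i},\qquad0\leq i\leq k .
\end{equation}

Let $\mathcal H$ be the space of polynomials of degree at most $D$, with inner product $\pE[pq]$, modulo null vectors. A polynomial kernel $\Psi(v,v')$ defines an operator on $\mathcal H$, which sends $h$ to $\pE_{v'}[\Psi(v,v')h(v')]$. Its trace is $\pE\Psi(v,v)$, and its Hilbert--Schmidt norm is $\|\Psi\|_*$. If $\Psi(v,v')=\ip{A(v)}{B(v')}$, its trace norm satisfies
\begin{equation}\label{eq:tracenorm}
\|\Psi\|_1\leq\|A\|_*\|B\|_* .
\end{equation}
These facts follow by writing the operator as a sum of rank-one operators.

Put $\lambda=4\sigma^{-2}\log n$. With $t=\ip v{v'}$ and $\xi=v\wedge v'$, define
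\begin{equation}\label{eq:s}
s(v,v')=t^2+\ip\xi{e^{-\lambda Q}\xi}=1-\ip\xi{(\I-e^{-\lambda Q})\xi}.
\end{equation}
Define $\widehat s$ in the same way from $\widehat Q$. Then $0\preceq s\preceq1$ and $0\preceq\widehat s\preceq1$. Duhamel's formula gives
\begin{equation}\label{eq:heat}
\|e^{-\lambda\widehat Q}-e^{-\lambda Q}\|_\op\leq\lambda\|\widehat Q-Q\|_\op\lesssim r_n,
\end{equation}
so that $(\widehat s-s)^2\precsim\epsilon^2$. By Proposition~\ref{prop:structure}, $e^{-\lambda Q}$ is the identity on $V\wedge V$ and has norm at most $1/n$ on $V\wedge V^\perp$. Thus $s$ indicates whether two axes lie in the same component. Finally, put
\[
J(x)=xK(2x-1),\qquad q(x)=1-\bigl(1-J(x)^k\bigr)^{k+1},
\]
and note that $J(1)=q(1)=1$.

\subsection{Counting approximate axes}

The next proposition says, in the language of the relaxation, that two independent approximate axes are close in the sense of $\widehat s$ with at least inverse polynomial probability. It is essential that the exponent of $d$ does not depend on $k$.

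\begin{proposition}\label{prop:count}
Every feasible $\pE$ satisfies $\Phi(\pE):=(\pE\otimes\pE)J(\widehat s)^{2k}\gtrsim d^{-\kappa}$.
\end{proposition}

We first describe how $e^{-\tau Q}$ acts on the matrices $v\wedge y$.

\begin{lemma}\label{lem:duhamel}
For $0\leq\tau\leq\lambda$ there are a random real matrix $B$ with $\|B\|_\op\leq1$, and linear maps $H_\tau(v)$ depending linearly on $v$, such that
\[
e^{-\tau Q}(v\wedge y)=2\,\E[Bv\wedge By]+H_\tau(v)y,\qquad\|H_\tau(v)\|_{\mathrm{HS}}\lesssim\|v\| .
\]
\end{lemma}

\begin{proof}
Put $\Gamma=\sum_{j\geq3}jT_j^{(1)}T_j^{(1)\top}$. By \eqref{eq:Q}, $Q=Q_0+Q_1$, where
\[
Q_0\zeta=\Gamma\zeta+\zeta\Gamma+2[T_2,[T_2,\zeta]]
\]
and $Q_1$ collects the last terms of \eqref{eq:Q} for $j\geq3$. The two parts of $-Q_0$ generate the semigroups $\zeta\mapsto e^{-\tau\Gamma}\zeta e^{-\tau\Gamma}$ and $\zeta\mapsto\E[e^{\mathrm igT_2}\zeta e^{-\mathrm igT_2}]$, with $g\sim N(0,4\tau)$. The convex hull of the maps $\zeta\mapsto A\zeta A^*$, with $A$ complex and $\|A\|_\op\leq1$, is compact and closed under composition. By the Lie product formula it contains $e^{-\tau Q_0}$. Taking real parts gives $e^{-\tau Q_0}\zeta=2\E[B\zeta B^\top]$, where $B$ is the real or the imaginary part of a random $A$, with equal probabilities.

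The map $y\mapsto Q_1(v\wedge y)$ is built from boundedly many arrays of the form $\sum_\gamma(T_j)_{bc\gamma}T_j(v)_{a\gamma}$, with $j\geq3$. By Lemma~\ref{lem:moments}, each has norm at most $\|T_j^{(2)}\|_\op\|T_j(v)\|\leq C\|v\|$. The result now follows from
\[
e^{-\tau Q}=e^{-\tau Q_0}-\int_0^\tau e^{-(\tau-\tau')Q}Q_1e^{-\tau'Q_0}\,d\tau' .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Write $1-J(x)^k=(1-x)p(x)$. We claim that
\begin{equation}\label{eq:nuclear}
\|K(t)(1-s)p(s)\|_1\lesssim\epsilon .
\end{equation}

Call a tensor-valued polynomial $A$ \emph{bounded} if $\|A\|^2\precsim1$. A \emph{network} is a complete contraction of at most $C$ tensors, each depending only on $v$ or only on $v'$, in which no two indices of the same tensor are contracted. Contracting the tensors on each side, one at a time, writes a network as $\ip{A(v)}{B(v')}$. Suppose that one of its tensors is a member of the tuple $F(v)$ or $F(v')$, and that all the others are bounded. Then (S2), \eqref{eq:tracenorm} and \eqref{eq:feasible} show that its trace norm is $\lesssim(\pE f)^{1/2}\lesssim\epsilon$.

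By \eqref{eq:s} and Lemma~\ref{lem:identity},
\begin{align*}
K(t)(1-s)&=\int_0^\lambda\bigl\langle(e^{-\tau Q}\xi)\cdot T,\ K(t)\,\xi\cdot T\bigr\rangle\,d\tau\\
&=\int_0^\lambda\bigl\langle(e^{-\tau Q}\xi)\cdot T,\ b(t,\xi)[R_v\cdot(F(v')-F(v))]\bigr\rangle\,d\tau .
\end{align*}
Expand $R_v$ and $\xi$ in the second factor. It becomes a sum of at most $C$ terms, each formed from one member of $F(v)$ or $F(v')$ and copies of $v$ and $v'$. Apply Lemma~\ref{lem:duhamel} to the first factor. Up to the order of the indices, $(Bv\wedge Bv')\cdot T_j$ is a sum of terms $Bv'\otimes T_j(Bv)$ and $-Bv\otimes T_j(Bv')$. The term $(H_\tau(v)v')\cdot T_j$ is the contraction of $v'$ with a tensor of order $j+1$ that is linear in $v$. All these tensors are bounded: their squared norms are quadratic forms, controlled by Lemmas~\ref{lem:moments} and~\ref{lem:duhamel}.

Likewise, $s$ is a combination of networks of bounded tensors, with total weight at most $C$. Products of networks are networks. Thus the kernel in \eqref{eq:nuclear} is an integral of networks of the above type, with total weight at most $C\lambda$. This proves the claim.

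The operator with kernel $K(t)$ has trace $K(1)=1$ and rank at most $d^\kappa$. Multiply the decomposition
\[
K(t)=K(t)J(s)^k+K(t)(1-s)p(s),
\]
viewed as an identity of operators, by the orthogonal projection onto its range, and take traces. We obtain
\[
1\leq d^{\kappa/2}\|K(t)J(s)^k\|_*+L^C\epsilon .
\]
Since $K(t)^2\precsim1$, this gives $\|J(s)^k\|_*^2\gtrsim d^{-\kappa}$. Finally, $(J(s)-J(\widehat s))^2\precsim\epsilon^2$, so $J(s)^{2k}\precsim J(\widehat s)^{2k}+\epsilon^{2k}$. The last term is negligible by \eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:select}
If $\U\neq\emptyset$, one can compute in time $n^C$ a feasible $\pE$ such that
\begin{equation}\label{eq:spread}
\pE_vJ(\widehat s(u,v))^{2k}\gtrsim d^{-\kappa}\quad\text{for every }u\in\U .
\end{equation}
\end{lemma}

\begin{proof}
The feasible set is defined by semidefinite constraints of size $d^C$. Use spherical harmonics as coordinates. The set then lies in a ball of radius $d^C$. It contains a ball of radius $n^{-C}$ about a mixture of a point mass at an axis and the uniform distribution, the latter with weight $c\epsilon^{2k}$. The ellipsoid method \cite{GLS} therefore finds, in time $n^C$, a feasible point that minimizes a given linear function with polynomially bounded coefficients to within $n^{-C}$.

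Although $\Phi$ need not be convex, it suffices to find an approximate stationary point, which we do by the method of Frank and Wolfe \cite{FW}. Put $\Phi(\pE,\pE')=(\pE\otimes\pE')J(\widehat s)^{2k}$. This lies in $[0,C_1]$ for a constant $C_1$. Given a feasible $\pE$ with $\phi=\Phi(\pE)$, find a feasible $\pE'$ that minimizes $\Phi(\pE,\cdot)$ to within $\phi/4$.

If $\Phi(\pE,\pE')\geq3\phi/4$, stop. The minimum is then at least $\phi/2$, and \eqref{eq:spread} follows from Proposition~\ref{prop:count}, because evaluation at $u$ is feasible. Otherwise replace $\pE$ by $(1-\tau)\pE+\tau\pE'$, where $\tau=\phi/(4C_1)$. The new value of $\Phi$ is at most
\[
\phi-\tau\phi/2+C_1\tau^2=\phi-\phi^2/(16C_1).
\]
By Proposition~\ref{prop:count}, the number of steps is $\lesssim d^{2\kappa}$.
\end{proof}

\subsection{Isolating a component}

Fix $\pE$ as in Lemma~\ref{lem:select}, and let $V$ be a component with orthogonal projection $P_V$. Put
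\[
x(v)=\|P_Vv\|^2,\qquad e(v)=q(x(v)),\qquad G(v,v')=q(\widehat s(v,v')).
\]
The algorithm knows $G$ but not $e$. The next lemma shows that $e$ behaves as the indicator of a class of the relation $G$.

\begin{lemma}\label{lem:indicator}
Let $\alpha=\|e\|_*^2$. For a suitable constant $C_2$, we have $\alpha_0:=L^{-C_2}d^{-\kappa}\leq\alpha\leq C$. Moreover,
\begin{gather}
\|e-e^2\|_*\lesssim\epsilon^k,\qquad\|e(v)(G(v,v')-e(v'))\|_*\lesssim\epsilon^k,\label{eq:indicator}\\
\pE[e^2(1-x)]\lesssim\epsilon\alpha .\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
Write $v=v_0+v_1$, with $v_0\in V$ and $v_1\in V^\perp$, and similarly for $v'$. Up to sign, $A=\I-2P_V$ is a product of the symmetries $R_u$ over an orthonormal basis of $V$. Hence $f(Av)=f(v)$. Also $\ip v{Av}=1-2x$ and $v\wedge Av=2v_0\wedge v_1$. Apply Lemma~\ref{lem:identity} to the pair $v,Av$. By Proposition~\ref{prop:structure} and (S2),
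\[
\sigma^2K(1-2x)^2x(1-x)\preceq\|K(1-2x)\,(v\wedge Av)\cdot T\|^2\preceq Cf .
\]
Since $K$ is odd and $x^2\preceq x$, this gives
\begin{equation}\label{eq:separation}
J(x)^2(1-x)\precsim f .
\end{equation}

Put $x'=x(v')$ and $\Delta=\widehat s(v,v')-x'$. Decompose $\xi=v_0\wedge v_0'+v_0\wedge v_1'+v_1\wedge v'$. By Proposition~\ref{prop:structure} and \eqref{eq:heat},
\[
(\I-e^{-\lambda\widehat Q})\xi=v_0\wedge v_1'+z,\qquad\|z\|^2\precsim\epsilon^2+\|v_1\|^2 .
\]
Therefore $1-\widehat s=x(1-x')+\ip{v_1\wedge v'}{v_0\wedge v_1'}+\ip\xi z$. As $\|v_1\|^2=1-x$, we get
\begin{equation}\label{eq:Delta}
\Delta^2\precsim\epsilon^2+1-x .
\end{equation}

Substitute a unit vector of $V$ for $v$ in \eqref{eq:Delta}. With \eqref{eq:spread} and \eqref{eq:small}, this gives $\pE J(x)^{2k}\gtrsim d^{-\kappa}$. Now $q=J^k\sum_{i=0}^k(1-J^k)^i$, and $\sum_{i=0}^ky^i\geq1/2$ on $\RR$ because $k$ is even. Thus $J(x)^{2k}/4\preceq e^2\preceq CJ(x)^{2k}$, which proves the bounds on $\alpha$.

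The polynomial $q(1-q)$ is divisible by $J^k(1-x)^k$. By \eqref{eq:separation}, $(e-e^2)^2\precsim f^k$, and the first bound in \eqref{eq:indicator} follows from \eqref{eq:feasible}.

For the second bound, use the finite Taylor expansion
\[
G(v,v')-e(v')=\sum_{i\geq1}q^{(i)}(x')\Delta^i/i! .
\]
For $1\leq i\leq k$, the derivative $q^{(i)}$ is divisible by $J^{k-i}(1-x)^{k-i}$. Also $J(x)^2\Delta^2\precsim\epsilon^2+f(v)$, by \eqref{eq:separation} and \eqref{eq:Delta}. Hence
\[
\bigl(e(v)q^{(i)}(x')\Delta^i\bigr)^2\precsim(\epsilon^2+f(v))^if(v')^{k-i}.
\]
For $i>k$ the bound for $i=k$ applies, since $\Delta^2\precsim1$. By \eqref{eq:feasible}, each right side has pseudo-expectation $\lesssim\epsilon^{2k}$.

Finally, $1-x\preceq\epsilon+\epsilon^{1-k}(1-x)^k$. Hence $\pE[e^2(1-x)]\lesssim\epsilon\alpha+\epsilon^{k+1}$, and \eqref{eq:close} follows from \eqref{eq:small}.
\end{proof}

Let $\mathbf G$ be the self-adjoint operator with kernel $G$. Let $\mathcal E\subseteq\mathcal H$ be the span of its eigenvectors with eigenvalues at least $\alpha_0/2$. Since $\|G\|_*\leq C$, we have $\dim\mathcal E\leq C\alpha_0^{-2}$. Each $h\in\mathcal E$ equals $\mathbf Gh_0$ for some $h_0\in\mathcal E$ with $\|h_0\|_*\leq2\|h\|_*/\alpha_0$. We represent $h$ by the polynomial $\mathbf Gh_0$, whose degree is at most that of $G$.

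A \emph{round} of the algorithm proceeds as follows. Draw a standard Gaussian vector $g$ in $\mathcal E$. Compute an orthonormal eigenbasis of the symmetric form $M_g(h_1,h_2)=\pE[gh_1h_2]$ on $\mathcal E$. For each member $h$ of this basis, output the vectors of an orthonormal eigenbasis of the matrix $\pE[h^2vv^\top]$.

\begin{lemma}\label{lem:round}
With probability at least $1/2$, a round outputs a unit vector $w$ with $d_E(w,V)^2\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to an error $\lesssim\alpha_0^{-a}\epsilon^k$, where the exponent $a$ is an absolute constant. We choose $c_0$ larger than all the exponents that occur, so these errors are $\lesssim\epsilon$ by \eqref{eq:small}. Norms and inner products of polynomials are those of $\mathcal H$.

The kernel $G$ is symmetric, so \eqref{eq:indicator} gives $\mathbf Ge\approx(\pE e)e\approx\alpha e$. The eigenvalues of $\mathbf G$ on $\mathcal E^\perp$ are below $\alpha-\alpha_0/2$. Hence the normalized projection $\bar e$ of $e$ onto $\mathcal E$ satisfies $\bar e\approx e/\sqrt\alpha$.

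Let $h=\mathbf Gh_0$ be a unit vector of $\mathcal E$. Applying the operator with kernel $e(v)(G(v,v')-e(v'))$ to $h_0$ gives $eh\approx\ip e{h_0}e$. Taking the inner product with $e$, and using $e^2\approx e$, gives $\alpha\ip e{h_0}\approx\ip eh$. Therefore
\[
eh\approx\alpha^{-1}\ip eh\,e .
\]
For unit $h_1,h_2\in\mathcal E$, we also have $\|h_1h_2\|_*\leq C/\alpha_0$, because the kernel $h_2(v)G(v,v')$ has Hilbert--Schmidt norm at most $C$. Combining these facts,
\begin{equation}\label{eq:trilinear}
\pE[\bar eh_1h_2]\approx\alpha^{-1/2}\pE[eh_1h_2]\approx\alpha^{-1/2}\ip{\bar e}{h_1}\ip{\bar e}{h_2}.
\end{equation}

Write $g=\gamma\bar e+g'$ with $g'\perp\bar e$, so that $\gamma$ is standard normal and independent of $g'$. With probability at least $3/4$, $\|g\|_*^2\leq4\dim\mathcal E$. On this event, \eqref{eq:trilinear} gives, in operator norm,
\[
M_g\approx(\gamma/\sqrt\alpha)\,\bar e\otimes\bar e\ \oplus\ M',
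\]
where $M'$ is the restriction of the form $M_{g'}$ to $\bar e^\perp$. The density of $\gamma/\sqrt\alpha$ is at most $C$. With probability at least $3/4$, this variable is therefore at distance at least $c\alpha_0^2$ from the spectrum of $M'$. When both events occur, perturbation of an isolated simple eigenvalue shows that the eigenbasis of $M_g$ contains $h\approx\pm e/\sqrt\alpha$.

The matrix $\Sigma=\pE[h^2vv^\top]$ is positive semidefinite with trace one. By \eqref{eq:close}, $\trace((\I-P_V)\Sigma)=\pE[h^2(1-x)]\lesssim\epsilon$. This trace is a weighted average of $d_E(w,V)^2$ over the eigenvectors $w$ of $\Sigma$, which proves the lemma.
\end{proof}

\subsection{Completion of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm has three stages.

\emph{Candidates.} Compute $\widehat f$ and $\widehat Q$ from the first two batches. Run the procedure of Lemma~\ref{lem:select}, and return the empty list if it fails or exceeds its time bound. Perform $\lceil\log_2(3nd^\kappa)\rceil$ independent rounds, and keep the output vectors $w$ with $\widehat f(w)\leq\sqrt\epsilon$.

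By Lemma~\ref{lem:round} and the bound on the number of components, with probability at least $1-1/(3n)$ every component $V$ has an output with $d_E(w,V)^2\lesssim\epsilon$. Since $F$ is Lipschitz, such an output has $\widehat f(w)\lesssim\epsilon$ and is kept. Conversely, by \eqref{eq:margin} and \eqref{eq:event}, every vector that is kept satisfies $d_E(w,\U)\lesssim\epsilon^{1/4}$. It is therefore close to exactly one component. If $\U=\emptyset$, no vector is kept.

\emph{Refinement.} Let $w$ be close to $V$. Put $u=P_Vw/\|P_Vw\|$ and $z=d_E(w,V)$. By \eqref{eq:rotation}, the Hessian $H_u$ of $f$ at $u$ is the quadratic form $8\|(u\wedge y)\cdot T\|^2$ on $u^\perp$. It vanishes on $V\cap u^\perp$, and its eigenvalues on $V^\perp$ lie in $[2\sigma^2,C_3]$ for a constant $C_3$. By \eqref{eq:f} and Lemma~\ref{lem:moments}, the first three derivatives of $f$ are bounded by $C$. Hence
\[
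\nabla f(w)=H_u(\I-P_V)w+O(z^2).
\]

Let $\beta=1/C_3$, and let $\widehat g$ be the estimate of $\nabla f(w)$ from two unused batches. Replace $w$ by $(w-\beta\widehat g)/\|w-\beta\widehat g\|$. The denominator is at least one, because $\widehat g\perp w$. If $z\leq c\sigma^2$, the new distance to $V$ is at most
\[
(1-\beta\sigma^2)z+\beta\|\widehat g-\nabla f(w)\| .
\]
Perform $\lceil\beta^{-1}\sigma^{-2}\log n\rceil$ such steps, using the same batches for all candidates at a given step. The current candidates are independent of these batches. By Proposition~\ref{prop:concentration} and a union bound, with high probability all gradient errors are $\lesssim r_n$. The condition $z\leq c\sigma^2$ is then preserved, and the final vectors satisfy $d_E(w,V)\lesssim r_n$.

\emph{Components.} For each final $w$, let $S_w$ be the symmetric matrix of the quadratic form
\[
y\mapsto\|y\|^2-\ip{w\wedge y}{(\I-e^{-\lambda\widehat Q})(w\wedge y)}.
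\]
If $w$ and $\widehat Q$ are replaced by $u\in V\cap\Sd$ and $Q$, this matrix is within $1/n$ of $P_V$, by Proposition~\ref{prop:structure}. Hence \eqref{eq:heat} gives $\|S_w-P_V\|_\op\lesssim r_n$. Let $\widehat V$ be the span of the eigenvectors of $S_w$ with eigenvalues above $1/2$. Weyl's inequality gives $\dim\widehat V=\dim V$ and $\|P_{\widehat V}-P_V\|_\op\lesssim r_n$.

The projections onto distinct components are at operator distance at least $\sin(\pi/m)$. Return a maximal subfamily of the $\widehat V$ whose projections are at mutual distance at least $\frac12\sin(\pi/m)$. It contains exactly one estimate of each component, and $d_H(\widehat\U,\U)\lesssim r_n$. Every stage takes time $n^C$, and the total failure probability is at most $1/n$. Choosing $C_*$ sufficiently large completes the proof.
\end{proof}

\begin{remark}
Both theorems hold for mirror symmetry, in which $R_u$ is replaced by $-R_u$. Products of two such maps, and conjugation by them, are unchanged, and the laws used in Theorem~\ref{thm:lower} are centrally symmetric. Theorem~\ref{thm:upper} also covers isotropic log-concave distributions that satisfy \eqref{eq:margin}. Their Poincar\'e constant is $O(\log d)$ \cite{Klartag}, so rescaling changes $\sigma$ only by a power of $\log d$.
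\end{remark}

\begin{remark}
The two theorems match up to logarithmic factors when $m$ and $\sigma\leq\sigma_0$ are fixed, $d\geq d_0$ and \eqref{eq:n} holds. We do not claim that the dependence on $\sigma$ is optimal, and the estimator does not adapt to $m$ or $\sigma$. The exponent of its running time is large and grows as $\delta\to0$, so it is not proposed for numerical use. Whether the factor $d^\delta$ can be replaced by a power of $\log d$ in polynomial time remains open.
\end{remark}

\end{document}
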